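# Keeping One Pivot Busy: Makespan Bounds for Fully Tasked Pivot-and-Station Multi-Agent Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

A stock count in a high-density storage system sends the whole fleet through one workstation. In Pivot-and-Station Multi-Agent Path Finding (PS-MAPF), this is the *fully tasked* case: there is one pivot and every agent must visit it. We ask how long this takes on a graph with $n$ vertices, $h$ of them unoccupied. On every completely occupied 2-connected graph, the optimal makespan is exactly $n-1$, so the pivot receives a new agent at every step. On 2-edge-connected graphs, $2n-2$ steps suffice at any density and $2n-4$ can be necessary. Minimizing the makespan of fully tasked instances is NP-hard on 2-connected graphs, but admits a 3-approximation there and a 4-approximation on 2-edge-connected graphs. On trees whose corridors have at most $\ell$ edges, with $\ell$ fixed and $h\ge \ell+2$, we determine the optimum of every fully tasked instance up to a constant factor. It is a queueing bound plus $W/h^2$, where $W$ is the agents' total distance to the pivot. Consequently, order $\sqrt n$ unoccupied vertices suffice for linear makespan on all graphs with bounded corridors, and are necessary on some.

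## 1 Introduction and Related Work

Automated storage systems gain capacity by giving up free space. This slows operations such as inspection or recharging, in which every unit must pass one workstation. Units that have been served must go back into the same crowded structure from which the others are still arriving, and the workstation idles whenever the two streams obstruct each other.

Di Nezza et al. (2026) model such systems by *Pivot-and-Station Multi-Agent Path Finding (PS-MAPF)*, in which tasked agents visit a pivot and all agents then park at anonymous stations. They characterize solvability, prove NP-hardness by a reduction that uses untasked agents, and derive a makespan lower bound from the fact that a pivot serves one agent per step. We ask whether that rate can be achieved: *when can a pivot be kept busy, and how much free space does this take?*

The general upper bounds known to us are quadratic in the worst case. The complete algorithm of Di Nezza et al. serves agents one at a time. On bridgeless graphs, PIBT lets $k$ agents each visit a goal within $k\cdot\operatorname{diam}(G)$ steps (Okumura et al. 2022). Agarwal (2027) extends its reachability guarantee to graphs with bridges, given enough free space. Labeled routing does not help in general: on completely occupied 2-connected graphs other than cycles, its worst-case makespan is $\Theta(n^2)$ (Yu and Rus 2015; Foerster et al. 2017; McManamon and Yu 2026). Anonymous routing takes linearly many steps (Yu and LaValle 2013a; Calvi et al. 2026), but does not force any agent through a given vertex.

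The closest earlier task is the *pebble presentation* of Nakamigawa and Sakuma (2025), which brings each pebble to a prescribed vertex as a subroutine for sorting. They also work block by block, and their tree algorithm maintains a connected workspace of unoccupied vertices, as ours does. However, they count sequential moves and need unoccupied vertices. In their model the total distance $W$ is a lower bound, so the parallel rates studied here do not arise.

Our contributions are as follows. (i) *Exact throughput*: fully tasked instances on completely occupied 2-connected graphs have optimum $n-1$, and the worst case on 2-edge-connected graphs is $2n-O(1)$ (Sec. 3.1). (ii) *An inverse-square law for free space*: we give matching bounds for each fully tasked instance on a tree with bounded corridors and at least a fixed number of unoccupied vertices (Secs. 3.2 and 3.3). The resulting worst case over all graphs with bounded corridors, at density at least one half, is $\Theta(n+n^2/h^2)$ (Sec. 3.4). (iii) *Hardness without untasked agents*, already on 2-connected graphs (Sec. 4). (iv) *Constant-factor approximations* for fully tasked instances on 2-edge-connected graphs and on the trees of (ii) (Sec. 5).

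## 2 Problem Statement

Let $G=(V,E)$ be a connected simple graph with $n$ vertices. There are $k\ge1$ agents on distinct vertices, and the other $h=n-k$ vertices are *holes*. In one step, each agent waits or crosses an edge. No two agents may share a vertex or cross an edge in opposite directions. A *motion* is a sequence of such steps.

**Definition 1** (Di Nezza et al. 2026). A *PS-MAPF instance* consists of $G$, a nonempty set of pivots, a set of at least $k$ stations, the agents' origins, and a subset of tasked agents. A *solution* is a motion from the origins in which every tasked agent visits a pivot and all agents end on stations. Its *station-makespan*, or simply makespan, is the time of its last move. We write $\mathrm{OPT}$ for the minimum makespan.

We call an instance *fully tasked* if it has exactly one pivot and all agents are tasked. In any instance we fix a pivot $p$ and write $d(v)$ for the distance from $v$ to $p$. An agent is *served* once it has occupied $p$. We let $W$ be the sum of $d$ over the $k$ origins.

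**Definition 2.** For a set $X$ of $k$ vertices at distances $\delta_1\le\dots\le\delta_k$ from $p$, let
$$\lambda(X)=\max_{i}\,(\delta_i+k-i).$$
Let $\lambda_o$ be this value for the origins, and $\lambda_S$ its value for a set $S^*$ of $k$ stations nearest to $p$.

We use two one-step operations. A *rotation* advances all agents on a cycle. A *shift* advances all agents on a path whose last vertex is its only hole. Every motion can be inverted. We may also fill holes with *dummy* agents, since erasing agents from a motion creates no conflict.

**Example 1.** *Let $G=K_{2,m}$ be completely occupied, with sides $\{p,q\}$ and $\{y_1,\dots,y_m\}$, $m\ge3$. Rotate $(p,y_1,q,y_2)$ three times, then $(p,y_1,q,y_j)$ once for each $j\ge3$. All agents are served in $n-1$ steps, although every cycle has only four vertices.*

## 3 Makespan Bounds

We start with two general facts. The bound $\lambda_o$ in the first is the one-pivot case of the queueing bound of Di Nezza et al.

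**Lemma 1.** Every solvable fully tasked instance has $\mathrm{OPT}\ge\max\{\lambda_o,\lambda_S\}\ge k-1$.

*Proof.* The $k-i+1$ agents farthest from $p$ reach it at distinct times, none before $\delta_i$. Hence $\mathrm{OPT}\ge\lambda_o$. The same argument for the inverted solution gives $\mathrm{OPT}\ge\lambda(F)\ge\lambda_S$, where $F$ is the set of final positions. Taking $i=1$ gives $\lambda_o\ge k-1$. ∎

The second is a variant of the anonymous routing bounds of Yu and LaValle (2013a) and Calvi et al. (2026).

**Lemma 2.** Agents occupying a set $X$ can be moved onto any connected set $U$ of the same size in at most $h$ steps. If $p\in U$, then $\min\{h,\lambda(X)\}$ steps suffice. Consequently, the holes can be moved onto any prescribed $h$ vertices in at most $2h$ steps.

*Proof.* Assume $X\ne U$. Let $a_1,\dots,a_m$ be the agents outside $U$, at distances $e_1\le\dots\le e_m$ from $U$. Put $\tau=\max_i(e_i+m-i)$ and $\tau_i=\tau-m+i$. Agent $a_i$ waits until time $\tau_i-e_i$ and then follows a shortest path, entering $U$ at time $\tau_i$. It enters by a shift that continues inside $U$ to a hole. Such a hole exists because $U$ still holds fewer than $k$ agents.

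At time $t\le\tau_i$, agent $a_i$ is at distance $\min\{e_i,\tau_i-t\}$ from $U$. For $i<j$ this is strictly smaller than the distance of $a_j$, unless both are still at their origins. All moves outside $U$ decrease the distance to $U$. Hence there are no conflicts.

The path of $a_i$ has $e_i$ vertices outside $U$ and avoids the origins of $a_{i+1},\dots,a_m$, so $\tau\le h$. If $p\in U$, then $m-i+1$ agents are at distance at least $e_i$ from $p$, so $\tau\le\lambda(X)$. For the last claim, connect both the initial and the desired occupied set to the same $U$, and invert the second motion. ∎

We often apply Lemma 2 inside a connected subgraph, with $h$ replaced by the number of holes there.

### 3.1 Bounds on 2-Edge-Connected Graphs

Let $G$ be 2-edge-connected, with $n\ge3$. Each of its blocks is 2-connected and has at least three vertices. The *root* of a block is its vertex nearest to $p$. Every $v\ne p$ is a non-root vertex of exactly one block, and we call the root of that block the *parent* of $v$. This defines a tree on $V$ rooted at $p$. A vertex $v\neq p$ is *remote* if its parent is not $p$. Let $\beta$ be the number of remote vertices. Then $\beta\le n-3$, and $\beta=0$ if $G$ is 2-connected.

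We use $st$-numberings (Lempel, Even, and Cederbaum 1967; Even and Tarjan 1976). For any edge $rt$ of a 2-connected graph, its vertices can be ordered in linear time as $v_1=t,\dots,v_m=r$ so that each $v_j$ with $1<j<m$ has both an earlier and a later neighbor. Itai and Rodeh (1988) used the resulting monotone paths to build two independent spanning trees. We use one family of paths for served agents and the other for waiting agents.

**Proposition 1.** There are a connected $k$-set $U\ni p$ and a motion from $U$ of length at most $k-1+\min\{\beta,k-1\}$ that serves every agent and ends on a connected set containing $p$.

*Proof.* **Lanes.** Give each block an $st$-numbering $v_1,\dots,v_m=r$, where $r$ is its root. Let the *predecessor* of $v_1$ be $r$. For $1<j<m$, let the predecessor of $v_j$ be a fixed earlier neighbor.

For a non-root vertex $v$ of the block, its *out-lane* is the path from $r$ to $v$ determined by predecessors. Its *in-lane* is a path from $v$ to $r$ with increasing numbers. For $v=v_1$, we start the in-lane with a neighbor other than $r$. The two lanes form a directed cycle $C(v)$ of length at least three.

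List $V$ as $x_1,\dots,x_n=p$ in postorder of the parent tree, taking siblings block by block and in $st$-order within each block. Let $p=c_0,c_1,\dots,c_s=x_i$ be the ancestors of $x_i$. The *route* of $x_i$ is the concatenation of the out-lanes of $c_1,\dots,c_s$. Every prefix of a route is the route of its last vertex.

Interior vertices of the out-lane of $c_j$ are earlier siblings of $c_j$, and those of its in-lane are later siblings. Therefore:

$(*)$ The interior vertices of these out-lanes precede $x_i$ in the list. The interior vertices of these in-lanes, and $c_0,\dots,c_{s-1}$, follow $x_i$.

Put $U=\{x_{h+1},\dots,x_n\}$. By $(*)$, in-lanes connect each vertex of $U$ to $p$ within $U$.

**Waves.** We perform waves $i=h+1,\dots,n-1$, at first sequentially. Before wave $i$ we maintain the following, which holds initially:

1. The vertices $x_i,\dots,x_n$ are occupied, and all unserved agents are on them.
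2. Every occupied $x_j$ with $j<i$ has a completely occupied route.

Suppose first that the route of $x_i$ has no hole. Wave $i$ then rotates $C(c_1),\dots,C(c_s)$ in this order. Just before $C(c_j)$ rotates, $c_{j-1}$ holds a served agent: this is clear for $c_0=p$, and otherwise the agent has just arrived along an out-lane. Hence only served agents travel along out-lanes, and one of them ends on $x_i$. By $(*)$, agents traveling along in-lanes end on vertices after $x_i$. The occupied set is unchanged, so both conditions are preserved.

Otherwise, let $y$ be the first hole on the route. It is interior to the out-lane of some $c_j$. Rotate $C(c_1),\dots,C(c_{j-1})$ as before. Next, shift along $C(c_j)$ from $c_j$ to $y$, which empties $c_j$. Then shift along the in-lanes of $c_{j+1},\dots,c_s$ in turn. The net effect on the occupied set is to fill $y$ and empty $x_i$. Condition 1 follows as before. The route of $y$ is now full. No previously occupied vertex before $x_i$ has $x_i$ on its route, since that route would have contained the hole $y$. So condition 2 is preserved.

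After the last wave, all agents are served by condition 1, and the occupied set is connected by condition 2.

**Pipelining.** Let wave $i$ perform its $j$-th operation in step $\sigma_i+j-1$. Here $\sigma_{h+1}=1$, and $\sigma_{i+1}-\sigma_i$ is $2$ if $x_i$ is remote and $1$ otherwise.

A $j$-th operation uses only vertices at depths $j-1$ and $j$ of the parent tree. Suppose that operation $j$ of wave $i$ shares a vertex with operation $j'$ of a wave $i'>i$. Then $j'\ge j-1$. If $j\ge2$, then $\sigma_{i'}\ge\sigma_i+2$. If $j=1$, then $j'\ge j$ and $\sigma_{i'}>\sigma_i$. In both cases the operation of wave $i'$ comes strictly later. Thus intersecting operations keep their order, and the pipelined motion is feasible and has the same effect as the sequential one.

A wave with $s$ operations is followed by the waves of $s-1$ ancestors, so it ends by step $\sigma_{n-1}$. Finally, $\sigma_{n-1}$ is at most $k-1$ plus the number of remote vertices in $U$. ∎

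**Theorem 1.** Every PS-MAPF instance on a 2-edge-connected graph has a solution of makespan at most
$$k-1+\min\{\beta,k-1\}+\min\{h,\lambda_o\}+\min\{h,\lambda_S\}\;\le\;2n-2.$$

*Proof.* Move the agents onto $U$ by Lemma 2 and apply Proposition 1. Then invert the motion of Lemma 2 that takes $S^*$ onto the resulting connected set. ∎

**Theorem 2.** Every fully tasked instance with $h=0$ on a 2-edge-connected graph satisfies
$$n-1\le\mathrm{OPT}\le n-1+\beta\le 2n-4.$$
In particular, $\mathrm{OPT}=n-1$ if the graph is 2-connected. For all $2\le\beta\le n-3$, some such instance has $\mathrm{OPT}=n-1+\beta$.

*Proof.* The inequalities follow from Lemma 1 and Theorem 1. For tightness, take a cycle on $n-\beta$ vertices through $p$, and attach a cycle on $\beta+1$ vertices at a vertex other than $p$. Without holes, a step consists of vertex-disjoint rotations, so it rotates at most one of the two cycles. The first must rotate at least $n-1$ times to bring all agents to $p$. The second must rotate at least $\beta$ times, since each rotation takes only one agent off the remote vertices. ∎

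### 3.2 A Lower Bound on Trees

On a tree there are no rotations, and all progress depends on holes. We root the tree at $p$, so that $d(v)$ is the depth of $v$.

**Proposition 2.** Consider an instance on a tree with a single pivot and $h\ge1$. If its tasked agents start at depths $d_a$, then every solution of makespan $T$ satisfies
$$\sum_{a\text{ tasked}}\max\{0,d_a-h\}\le (h-1)^2\,T .$$

*Proof.* Let $H_t(v)$ be the number of holes in the subtree of $v$ at time $t$. Give an agent on $v$ the potential $d(v)+H_t(v)$. We examine one step.

- If the agent waits on $v$, nobody enters or leaves the subtree of $v$. The potential is unchanged.
- If it moves from $v$ up to $u$, then $H_{t+1}(u)\ge H_{t+1}(v)=H_t(v)+1$. The potential does not decrease.
- If it moves from $u$ down to $v$, then $H_{t+1}(v)=H_t(v)-1$, so $H_t(v)\ge1$. The potential decreases by $H_t(u)-H_t(v)\le h-1$.

In the last case $u$ is occupied at time $t$. A strict decrease therefore requires two children of $u$ whose subtrees contain holes. At most $h-1$ vertices have this property at one time, so the decreases in one step total at most $(h-1)^2$. A tasked agent starts with potential at least $d_a$, and has potential $h$ when it is on $p$. ∎

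### 3.3 A Matching Upper Bound on Trees

**Definition 3.** A *corridor* is a simple path whose interior vertices have degree two. A graph is *$\ell$-branching* if every corridor has at most $\ell$ edges.

Throughout this subsection, $G$ is an $\ell$-branching tree with $h\ge\ell+2$, and hidden constants depend only on $\ell\ge1$. The feasibility theorem of Kornhauser, Miller, and Spirakis (1984), restated as Theorem A by Nakamigawa and Sakuma (2025), implies the following: *on an $\ell$-branching tree with at least $\ell+2$ holes, every placement of labeled agents is reachable from every other.*

**Lemma 3.** (a) Let $Z$ be a subtree with $O(1)$ vertices and at least $\ell+2$ holes. Its contents can be rearranged arbitrarily in $O(1)$ steps, using only $Z$ and its neighbors, and restoring all agents outside $Z$.

(b) An agent on $v$ can be served in $O(d(v))$ steps, with all agents restored to their positions.

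*Proof.* (a) For each vertex of degree two in $Z$ and of larger degree in $G$, add one more neighbor. The enlarged tree is $\ell$-branching, so the desired placement is reachable within it. It has only $O(1)$ placements.

(b) Fill all but $\ell+2$ holes with dummies. By Lemma 2, we can empty a connected set of $\ell+2$ vertices containing the parent of $v$ in $O(1)$ steps. The agent stays within distance $O(1)$ of this set, so (a) lets us put it on that parent. Repeat until it reaches $p$, then invert the motion. ∎

The next operation is the tree form of a three-rotation identity of Yu and Rus (2015). McManamon and Yu (2026) run related exchanges in parallel on expanders.

**Lemma 4.** Let $q$ and $s$ be adjacent occupied vertices. Let two paths leave $q$ through distinct neighbors other than $s$, and suppose each contains a hole. Then the agents on $q$ and $s$ can be exchanged in three steps, using only $s$ and these paths, and restoring everything else.

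*Proof.* Let $f$ and $g$ be the first holes on the two paths. Shift from $s$ to $f$, then from $f$ to $g$, then from $g$ to $s$. ∎

Fix a breadth-first order from $p$, and let $R$ be its first $h$ vertices. We first serve agents that are close to $R$.

**Lemma 5.** Suppose that $h\ge4$ and that the holes are exactly $R$. Let $K\supseteq R$ be a subtree with $|K\setminus R|\le h/8$. Then all agents on $K$ can be served in $O(h)$ steps, with all agents restored to their positions.

*Proof.* Let $c$ be a centroid of $R$, so that every component of $R-c$ has at most $h/2$ vertices. Group the components of $G-c$ into two *sides*, each with at least $h/4$ vertices of $R$. For the first side, take a single component with that many if one exists, and otherwise add components until the threshold is reached.

Let $Q$ be the path from $p$ to $c$. For each interior vertex of $Q$ of degree at least three, choose one child off $Q$, called a *tooth*. If $c\ne p$, then $c$ has a child in $R$, so all teeth lie in $R$. Number the teeth along $Q$ and divide them into three classes modulo 3.

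Suppose some class has fewer than $\ell+2$ teeth. Then $d(c)=O(1)$. By Lemma 2 inside $K$, move the agents of $K$ to one side and then to the other, in at most $4h$ steps. Each of them passes $c$. Whenever $c$ is occupied, pause and apply Lemma 3(b). Finally, invert the motion.

Now suppose every class has at least $\ell+2$ teeth. Let $K_j$ be $K$ without the subtrees rooted at the teeth of class $j$. The three deleted sets are disjoint and lie on the same side. Hence, for at least two classes, $K_j$ retains at least $h/8$ vertices of $R$ on each side. These two sets $K_j$ cover $K$, so it suffices to serve the agents of one such $K_j$ and invert the motion.

As before, there is a motion $Y$ inside $K_j$, of length at most $4h$, in which every agent of $K_j$ passes $c$. Put $s_0=p$ and $s_m=c$, and mark teeth $s_1,\dots,s_{m-1}$ of class $j$ in order along $Q$. Choose the marks so that between $s_{i-1}$ and $s_i$ there are at least $\ell+2$ and at most $2\ell+4$ unmarked teeth of that class. Put dummies on the marked teeth. The unmarked ones are empty, and $Y$ touches neither kind. Define the following operations:

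- $O_1$ takes the agent on $s_1$, if there is one, to $p$ and back.
- For $i\ge2$, $O_i$ exchanges the agents on $s_{i-1}$ and $s_i$, if both are occupied.

Apply Lemma 3(a) to the subtree spanned by $s_{i-1}$, $s_i$ and the unmarked teeth of class $j$ between them. It implements $O_i$ in $O(1)$ steps with no other effect. Distinct such subtrees whose indices have the same parity are at distance at least four, so their operations can run simultaneously.

A *pass* runs all $O_i$ with $i\equiv m \pmod 2$, and then all the others. Insert a pass after each step of $Y$, and append $m$ further passes. Passes preserve the occupied set, so the steps of $Y$ remain feasible. Each agent of $K_j$ follows $Y$ until it first reaches $c$. It is then handled by $O_m,O_{m-1},\dots,O_1$ in successive half-passes, and is served. Since $m\le h$, the length is $O(h)$. ∎

To serve distant agents, we store them beside the path to $p$. In one step, $h$ holes support order $h$ exchanges with that path. Between two of its exchanges, an agent rides along the path for a distance of order $h$, together with all the others in transit. These two factors give the $h^2$ of Proposition 2.

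**Proposition 3.** Suppose that the holes are exactly $R$. Let $V'$ be the first $n'\ge h$ vertices of the breadth-first order, and let $W'=\sum_{v\in V'}d(v)$. Then all agents on $V'$ can be served in $O(n'+W'/h^2)$ steps.

*Proof.* Put $b=\lfloor h/(32\ell)\rfloor$. If $b<12\ell$, then $h=O(1)$ and Lemma 3(b) suffices. So assume $b\ge12\ell$. Call an agent *pending* if it started on $V'$ and is not yet served.

**Shelves.** Fix an order on the children of each vertex, and let $\rho$ be the largest depth in $R$. For $j\ge1$, *window $j$* consists of the depths $\rho+(j-1)\ell+1,\dots,\rho+j\ell$.

The *spine* of a vertex $u$ is the path of its proper ancestors. Let $q_j$ be the highest spine vertex of degree at least three in window $j$, if there is one. It exists whenever the window lies entirely above $u$. Thus these vertices are $q_1,\dots,q_J$ for some $J=J(u)\ge0$, and
$$d(u)\le\rho+(J+1)\ell. \tag{1}$$
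Let $w_j$ be the first child of $q_j$ off the path to $u$. It is one of the first two children of $q_j$. We call the vertices $s_i=w_{2i}$ the *shelves* of $u$, and the $w_j$ with odd $j$ its *rests*.

Call $u$ *regular* if $J(u)$ is zero or odd. If $u$ is not regular, then $q_J$ is regular, and by (1) it is fewer than $2\ell$ edges above $u$.

**Stages.** Take a closed walk from $p$ that traverses each edge of $G[V']$ twice. Cut it into segments of $\lfloor b/6\rfloor$ edges, the last possibly shorter. Let $u_t$ be the nearest regular vertex at or above the top vertex of segment $t$. Let $A_t$ consist of that segment and the path up to $u_t$. Form $B_t$ by adding to $A_t$ the first two children in $G$ of each of its vertices, where they exist. Then $B_t$ is a subtree with top $u_t$, and
$$|B_t|\le3(b/6+2\ell)\le b.$$

Put $D_t=B_1\cup\dots\cup B_t$. After stage $t$ we maintain the following:

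1. The holes are exactly $R$.
2. The vertices outside $R\cup D_t$ hold their initial agents.
3. Every pending agent on $D_t$ is on a shelf $s_i$ of $u_t$ with $i>b$.

In the last stage, $u_t=p$ has no shelves and $D_t\supseteq V'$. So no pending agent remains.

Consider stage $t$. Write $u=u_t$ and $B=B_t$, and let $u$ have $r$ shelves. The walk visited the spine of $u$ in earlier segments, so the spine, shelves and rests of $u$ lie in $D_{t-1}$.

We claim that every pending agent on $D_t$ is on $B$ or on a shelf $s_i$ of $u$ with $i>b$. This is clear for $t=1$. For $t>1$, both $u_{t-1}$ and $u$ lie on the path from $p$ to the first vertex $v$ of segment $t$. Consider a shelf of $u_{t-1}$, with parent $q$. If $q$ is strictly above $u$, the shelf is also a shelf of $u$, with the same index. Otherwise $q$ lies between $u$ and $v$, so $q\in A_t$ and the shelf is in $B$. The claim now follows from condition 3.

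If $r<b$, apply Lemma 5 to the union of $R$, the spine and $B$. By (1), this subtree has at most $2b\ell+b\le h/8$ vertices outside $R$. This completes the stage.

If $r\ge b$, then $J(u)=2r+1$, and we proceed in four phases.

*Phase 1: distribute holes.* Split the shelves into $b$ nonempty consecutive *zones* of at most $\lceil r/b\rceil$ shelves. The zones are delimited by $b+1$ rests. Let $Z$ be the subtree formed by $R$, the spine and all rests. It holds no pending agent. By Lemma 2 inside $Z$, put holes on the $b+1$ delimiting rests and leave the other holes in $R$.

Whenever $q_{2i}$ is occupied, Lemma 4 can now exchange its agent with the one on $s_i$, using the paths to the two rests that delimit its zone. Nonadjacent zones use disjoint vertices. Hence any set of these exchanges can be done in one *round* of at most $6\lceil r/b\rceil$ steps.

*Phase 2: load the spine.* In one round, exchange at $s_{b+1},\dots,s_r$. No shelf now holds a pending agent. Give the agent taken from $s_i$ the target $s_{i-b}$. Give the agents on $B$ distinct targets among $s_{r-b+1},\dots,s_r$. All targets are distinct, and every pending agent on $D_t$ has one.

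*Phase 3: pull and unload.* The *train* is the set of occupied vertices that lie in $B$ or on the spine at depth greater than $\rho$. Initially all of these vertices are occupied. A *pull* is a shift from a deepest vertex of the train to a nearest hole in $R$. It removes one leaf from the train, and raises by one level every agent on the spine part of the train. Perform pulls until all targets are reached. Whenever an agent arrives at the parent of its target, pause and exchange it onto the target.

Every agent of $B$ has left $B$ after at most $b$ pulls. By (1), the parent of its target is fewer than $(2b+1)\ell$ levels above $u$. An agent taken from $s_i$ needs $d(q_{2i})-d(q_{2i-2b})$ pulls, and this number differs from $2b\ell$ by less than $\ell$. Thus there are at most $4b\ell\le h-b-1$ pulls, so $R$ has enough holes.

Moreover, the agents taken from shelves arrive at no more than $2\ell-1$ distinct moments. We use one round at each such moment. The at most $b$ agents from $B$ are exchanged individually, in three steps each.

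*Phase 4: restore and serve.* The subtree $Z\cup B$ now contains all holes and no pending agent. Return the holes to $R$ by Lemma 2 inside it. Then apply Lemma 5 to the subtree spanned by $R$ and $s_1,\dots,s_b$, which has at most $2b\ell+1+b\le h/8$ vertices outside $R$. Conditions 1–3 now hold.

**Length.** Stage $t$ uses at most $2\ell$ rounds and $O(h)$ other steps, so it takes $O(h+d(u_t)/h)$ steps. There are $O(n'/h)$ stages. Every edge of segment $t$ has its lower end at depth at least $d(u_t)$, every edge is traversed twice, and the last segment has $u_t=p$. Therefore
$$\lfloor b/6\rfloor\sum_t d(u_t)\le2W'.$$
The total length is $O(n'+W'/h^2)$. ∎

**Theorem 3.** Fix $\ell\ge1$. Every fully tasked instance on an $\ell$-branching tree with $h\ge\ell+2$ satisfies
$$\mathrm{OPT}=\Theta\!\left(\lambda_o+\lambda_S+\frac{W}{h^2}\right).$$
The upper bound holds for every PS-MAPF instance on such a tree with $h\ge\ell+2$.

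*Proof.* For the lower bound, note that at most $\mathrm{OPT}$ agents start off $p$, since they reach $p$ at distinct positive times. Proposition 2 then gives $W\le\big(h+(h-1)^2\big)\mathrm{OPT}\le h^2\,\mathrm{OPT}$. Lemma 1 covers the other two terms.

For the upper bound, put $h'=\min\{h,k+\ell+2\}$. Let $U$, $R'$ and $V'$ be the first $k$, $h'$ and $k+h'$ vertices of the breadth-first order. By Lemma 2, move the agents onto $U$ in at most $\lambda_o$ steps, and then, inside $V'$, onto $V'\setminus R'$ in at most $2h'$ steps. Fill $V\setminus V'$ with dummies and apply Proposition 3 with $h'$ holes. Invert the motion until the agents are back on $U$, and move them onto $S^*$ in at most $\lambda_S$ steps.

The length is $O(\lambda_o+\lambda_S+k+W'/h'^2)$. If $h'=h$, then $W'\le W+h'(k+h')$, so the last term is at most $W/h^2+O(k)$. Otherwise $W'\le(2h')^2$, so it is $O(1)$. Finally, $k\le\lambda_o+1$, and the additive constant can be dropped because $\lambda_o+\lambda_S=0$ implies $\mathrm{OPT}=0$. ∎

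### 3.4 Bounds on General Graphs

We transfer the upper bound through a spanning tree. For graphs of minimum degree three, Lyngsie and Merker (2019) prove a sharper form of the next lemma.

**Lemma 6.** Every connected $\ell$-branching graph has a $(2\ell+5)$-branching spanning tree.

*Proof.* If all degrees are at most two, then $n\le\ell+1$ and any spanning tree works. Otherwise every vertex is within distance $\ell$ of a vertex of degree at least three. Among the latter, choose a maximal set of *centers* at pairwise distance at least three.

A breadth-first forest grown from the centers has depth at most $\ell+2$ and contains all edges at the centers. Extend it to a spanning tree. In this tree every vertex is within distance $\ell+2$ of a vertex of degree at least three. This would fail for the midpoint of a corridor with $2\ell+6$ edges. ∎

**Theorem 4.** Fix $\ell\ge1$. Every PS-MAPF instance on an $\ell$-branching graph with $h\ge2\ell+7$ has
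$$\mathrm{OPT}=O(n+n^2/h^2).$$
Conversely, for every even $n$ and every $3\le h\le n/2$, some fully tasked instance on a 1-branching tree has $\mathrm{OPT}=\Omega(n+n^2/h^2)$.

*Proof.* Apply Theorem 3 to the tree of Lemma 6, in which $\lambda_o,\lambda_S\le2n$ and $W\le n^2$.

For the converse, take a path on $n/2+1$ vertices with $p$ at one end, and attach a leaf to each interior vertex. At most two vertices have any given depth, so $W\ge k(k-1)/4$ for every choice of origins. Since $k\ge n/2$, Theorem 3 gives the bound. ∎

The restriction on corridors cannot be dropped. Suppose the only pivot is a leaf at the end of a corridor with $L$ edges. Each served agent must travel back along the whole corridor before another can reach the pivot. A fully tasked instance therefore needs at least $(k-1)L$ steps, however many holes it has.

## 4 Complexity Analysis

By Theorem 2, fully tasked instances on 2-connected graphs are easy when there are no holes. With holes, they become hard. We adapt the two-path variable gadget of Yu and LaValle (2013b) and Di Nezza et al. (2026), now sending the variable agents through the pivot as well.

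Take a 3SAT formula with $N$ variables and $M$ clauses, each clause having three distinct literals. Put $T=2N+M$, and build the following around $p$.

- An *entry path* of length $N$ from $p$. Variable agent $a_i$ starts on it at distance $i$ from $p$.
- For each variable $i$, a station $z_i$ joined to $p$ by two internally disjoint paths of length $T-i$, one for each of its literals.
- For each clause $j$, the origin of a clause agent $b_j$. It is adjacent to the vertex at distance $N+j-1$ from $p$ on the path of each literal of the clause.
- An *exit path* of length $T-N-1$ from $p$, with stations at distances $T-N-j$ for $1\le j\le M$.
- A vertex $w$, joined by new paths of length $T$ to each $z_i$ and to the far ends of the entry and exit paths.

All $k=N+M$ agents are tasked. Neither $w$ nor the clause vertices shorten any stated distance from $p$. So the origins are at distances $1,\dots,k$, and the $k$ stations are at distances $T-1,\dots,T-k$. The graph is 2-connected: the entry and exit paths extend to a cycle through $w$, and the rest can be added as open ears.

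**Proposition 4.** The formula is satisfiable if and only if $\mathrm{OPT}\le T$.

*Proof.* Suppose the formula is satisfied. Send $a_i$ to $p$ and then along the path of its false literal to $z_i$. Send $b_j$ to $p$ along the path of a true literal of its clause, and then to the station at distance $T-N-j$. Nobody waits, and all agents finish at time $T$. At any time, the inbound agents are at distinct distances from $p$, and so are the outbound agents. Inbound and outbound paths share only $p$, which is visited at distinct times. Hence there are no conflicts.

Conversely, take a solution of makespan at most $T$. For each agent, the distances from $p$ of its origin and its station sum to at most $T$. These sums total $kT$, so each equals $T$. Thus every agent follows a shortest path to $p$ and then a shortest path to its station, without waiting. In particular, $a_i$ ends on $z_i$.

No shortest path from $p$ passes through a clause vertex, since all neighbors of that vertex are closer to $p$. So $a_i$ uses one of its two literal paths, and we declare that literal false. Agent $b_j$ approaches $p$ along the path of a literal of clause $j$. If $a_i$ used the same path, both would be on it from time $i$, when $a_i$ is on $p$, until time $N+j$, when $b_j$ is on $p$. They would have to pass each other, which is impossible. Hence every clause has a true literal. ∎

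**Theorem 5.** Minimizing the station-makespan is NP-hard for fully tasked instances on 2-connected graphs.

*Proof.* The construction takes polynomial time, and Proposition 4 applies. ∎

## 5 Algorithms

The upper bounds are constructive. We call the algorithm of Theorem 1 *Sweep* and that of Theorem 3 *Relay*.

**Theorem 6.** On fully tasked instances:

1. Sweep has makespan at most $4\,\mathrm{OPT}$ on 2-edge-connected graphs.
2. Sweep has makespan at most $\min\{3\,\mathrm{OPT},\ \mathrm{OPT}+2h\}$ on 2-connected graphs.
3. For fixed $\ell$, Relay has makespan $O(\mathrm{OPT})$ on $\ell$-branching trees with $h\ge\ell+2$.

*Proof.* By Lemma 1, each of the four terms $k-1$, $\min\{\beta,k-1\}$, $\min\{h,\lambda_o\}$ and $\min\{h,\lambda_S\}$ in Theorem 1 is at most $\mathrm{OPT}$. The last two are also at most $h$, and the second vanishes on 2-connected graphs. The third claim is Theorem 3. ∎

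In particular, the ratio of Sweep on 2-connected graphs tends to one as the density $k/n$ tends to one.

**Complexity Analysis.** Sweep computes the blocks and their $st$-numberings in linear time. Each wave, and each entry into a connected set in Lemma 2, takes $O(|E|)$ time to construct. So Sweep runs in $O(n|E|)$ time. Relay outputs $O(n^2)$ steps. It finds them by tree searches and, in Lemma 3, by exhaustive search on subtrees of bounded size. It is therefore polynomial for fixed $\ell$. We have not optimized its constants.

## 6 Conclusion and Future Work

In a completely occupied 2-connected graph, a single pivot can receive a new agent at every step. Without bridges, cut vertices cost at most a factor of two. On trees with bounded corridors, the cost of scarce free space falls with the square of the number of holes. Both settings give constant-factor approximations for fully tasked instances.

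Three questions remain open. Is exact optimization of fully tasked instances NP-hard on trees? What replaces the formula of Theorem 3 when corridors are long? Can any $q$ pivots in a completely occupied $2q$-connected graph serve all agents in $O(n/q)$ steps, with an absolute constant?

## References

- Agarwal, M. 2027. Lifelong Reachability in Multi-Agent Path Finding for All Maps through Empty Vertex Routing. arXiv:2612.44327.
- Calvi, A.; Le Bodic, P.; McGuire, S.; and Lam, E. 2026. Optimal Unlabeled Pebble Motion on Trees and its Application to Multi-Agent Path Finding. arXiv:2603.23503.
- Di Nezza, A.; Patel, M.; Fagnani, F.; and Bernardini, S. 2026. Pivot-and-Station Multi-Agent Path Finding: Solvability, Complexity, and Algorithms. arXiv:2608.24585.
- Even, S.; and Tarjan, R. E. 1976. Computing an st-Numbering. *Theoretical Computer Science* 2.
- Foerster, K.-T.; et al. 2017. Multi-Agent Pathfinding with n Agents on Graphs with n Vertices: Combinatorial Classification and Tight Algorithmic Bounds. In *CIAC*.
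- Itai, A.; and Rodeh, M. 1988. The Multi-Tree Approach to Reliability in Distributed Networks. *Information and Computation* 79.
- Kornhauser, D.; Miller, G.; and Spirakis, P. 1984. Coordinating Pebble Motion on Graphs, the Diameter of Permutation Groups, and Applications. In *FOCS*.
- Lempel, A.; Even, S.; and Cederbaum, I. 1967. An Algorithm for Planarity Testing of Graphs. In *Theory of Graphs*.
- Lyngsie, K. S.; and Merker, M. 2019. Spanning Trees without Adjacent Vertices of Degree 2. *Discrete Mathematics* 342.
- McManamon, L.; and Yu, J. 2026. Makespan Bounds for Synchronous Pebble Motion on Graphs. arXiv:2611.05839.
- Nakamigawa, T.; and Sakuma, T. 2025. A Structural Characterization of Cubic Complexity in Pebble Motion. arXiv:2503.20550, revised version.
- Okumura, K.; Machida, M.; Défago, X.; and Tamura, Y. 2022. Priority Inheritance with Backtracking for Iterative Multi-Agent Path Finding. *Artificial Intelligence* 310.
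- Yu, J.; and LaValle, S. M. 2013a. Multi-Agent Path Planning and Network Flow. In *Algorithmic Foundations of Robotics X*.
- Yu, J.; and LaValle, S. M. 2013b. Structure and Intractability of Optimal Multi-Robot Path Planning on Graphs. In *AAAI*.
- Yu, J.; and Rus, D. 2015. Pebble Motion on Graphs with Rotations: Efficient Feasibility Tests and Planning Algorithms. In *Algorithmic Foundations of Robotics XI*.
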